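# Necessary and Sufficient Conditions for Convergence of Maxima of Half-Skew Elliptical Triangular Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hashorva and Ling obtained limit laws for the componentwise maxima of bivariate half-skew elliptical triangular arrays. They assumed that the random radius is in the Gumbel or Weibull max-domain of attraction and that the parameters $\rho_n$ tend to 1 at a matching rate. We allow an arbitrary positive radius and arbitrary $\rho_n\in[0,1]$. We find every limit of the copula of the maxima along the full sequence of rows and give a necessary and sufficient condition for each. Except for two degenerate limits, convergence of the copula alone forces the radius into a max-domain of attraction, where index zero must be admitted in the Weibull and Fréchet cases. In particular, the conditions of Hashorva and Ling are necessary for their Hüsler–Reiss type limit with $0<\lambda<\infty$, even under nonlinear normalisation. We also prove the converse for bivariate elliptical arrays with $\rho_n\in[-1,1]$.

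*Key words and phrases:* triangular arrays; skew elliptical distributions; copula of maxima; Hüsler–Reiss distribution; max-domain of attraction; Mercerian theorem.

## 1 Introduction

Hüsler and Reiss [12] considered $n$ independent bivariate Gaussian vectors whose correlation satisfies $(1-\rho_n)\ln n\to\lambda^2$. They proved that the normalised componentwise maxima converge to the distribution function (df)
$$H_\lambda(x,y)=\exp\Big(-\Phi\Big(\lambda+\frac{x-y}{2\lambda}\Big)e^{-y}-\Phi\Big(\lambda+\frac{y-x}{2\lambda}\Big)e^{-x}\Big),$$
where $\Phi$ is the $N(0,1)$ df. Hashorva [6, 7, 8] extended the theory to elliptical arrays. In the bivariate case these are built from
$$(X,Y)=R(\cos\Theta,\sin\Theta),$$
where $R>0$ has df $F$, and $\Theta$ is uniform on $(-\pi,\pi)$ and independent of $R$. Put
$$W_n=\rho_nX+\sqrt{1-\rho_n^2}\,Y,\qquad Z_n=\rho_n|X|+\sqrt{1-\rho_n^2}\,Y.$$
The $n$th row of the elliptical array consists of $n$ independent copies of $(X,W_n)$. The $n$th row of the half-skew array consists of $n$ independent copies of $(X,Z_n)$, and we write $(M_{n1},M_{n2})$ for its componentwise maximum.

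The main theorem of Hashorva and Ling [9] assumes that $F$ is in the Gumbel max-domain of attraction (MDA) and that $\rho_n\in(0,1]$ tends to 1 at a rate determined by $F$. It shows that, after affine normalisation, $(M_{n1},M_{n2})$ converges to
$$\widetilde H_\lambda(x,y)=H_\lambda(x,y+\ln2)\exp(-e^{-y}/2).\tag{1.1}$$
Their second theorem treats the Weibull MDA.

Later work includes second-order expansions for elliptical arrays in the Weibull case [16] and limits for extended skew-normal arrays [1]. For Gaussian arrays, necessary and sufficient conditions on the correlations are known [13, 5]. In all these results the radius is assumed from the outset to belong to an MDA. The closest results that we know of in the opposite direction concern a fixed correlation, for which Hult and Lindskog [11] and Schmidt [18] relate tail dependence to regular variation of the radius.

In this paper $F$ is arbitrary. Under affine normalisation, convergence of $M_{n1}$ alone already requires an MDA condition. We therefore ask when the *copula* of $(M_{n1},M_{n2})$ converges, which covers all increasing normalisations with continuous limiting margins. The margins then impose no restriction, and $\rho_n$ can be adjusted separately in each row. One might expect that a suitable choice of $\rho_n$ compensates for an irregular $F$ and produces further limits.

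Theorem 2.1 shows that this does not happen. For $\rho_n\in[0,1]$ it lists all limit copulas with their exact domains of attraction. Corollary 2.2 turns the main theorem of [9] into an equivalence for $0<\lambda<\infty$. The main step is Theorem 2.4 on elliptical arrays, which also shows that convergence on the diagonal is enough when $\rho_n$ converges.

Section 2 states the results and Section 3 contains two examples. The proofs are in Section 4, except for that of a geometric lemma, which is in the Appendix.

## 2 Main Results

Let $x_F\le\infty$ be the upper endpoint of $F$ and let $G$ be the df of $X$. A bar denotes a survival function. The function $\bar G$ is a continuous decreasing bijection from $(0,x_F)$ onto $(0,1/2)$. Let $Q$ be its inverse, and put
$$b_n=Q(1/n),\qquad\psi_n=\arccos\rho_n,\qquad r_n(s)=\frac ns\,\bar G\Big(\frac{Q(s/n)}{\cos(\psi_n/2)}\Big).$$
Recall that $F$ is in the Gumbel MDA with scaling function $w$ if $\bar F(u+x/w(u))/\bar F(u)\to e^{-x}$ as $u\uparrow x_F$, for all $x\in\mathbb R$.

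We use five conditions, with parameters $\lambda\in(0,\infty)$, $\alpha\in[0,\infty)$ and $\psi\in(0,\pi)$.

- **(A1)** $F$ is in the Gumbel MDA with scaling function $w$, and $(1-\rho_n)b_nw(b_n)\to2\lambda^2$.
- **(A2)** $x_F<\infty$, the function $u\mapsto\bar F(x_F-u)$ is regularly varying at 0 with index $\alpha$, and $(1-\rho_n)/(1-b_n/x_F)\to2\lambda^2$.
- **(A3)** $x_F=\infty$, $\bar F$ is regularly varying at $\infty$ with index $-\alpha$, and $\rho_n\to\cos\psi$.
- **(A4)** $r_n(s)\to0$ for all $s>0$.
- **(A5)** $\rho_n\to1$ and $r_n(s)\to1$ for all $s>0$.

Let $\Upsilon_\alpha$ be the df with density proportional to $(1-z^2)^\alpha$ on $(-1,1)$. Let $\Omega_\alpha$ be the df whose density $\omega_\alpha$ is proportional to $\cos^\alpha\theta$ on $(-\pi/2,\pi/2)$. Put $\nu=2/(2\alpha+1)$. With (A1), (A2) and (A3) we associate, respectively, the following functions of $s,t>0$:
$$L(s,t)=s\bar\Phi\Big(\lambda+\frac{\ln(s/t)}{2\lambda}\Big)+t\bar\Phi\Big(\lambda+\frac{\ln(t/s)}{2\lambda}\Big),\tag{2.1}$$
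$$L(s,t)=s\bar\Upsilon_\alpha\Big(\frac{2\lambda^2+s^\nu-t^\nu}{2\lambda\sqrt{2s^\nu}}\Big)+t\bar\Upsilon_\alpha\Big(\frac{2\lambda^2+t^\nu-s^\nu}{2\lambda\sqrt{2t^\nu}}\Big),\tag{2.2}$$
$$L(s,t)=\int_{\psi-\pi/2}^{\pi/2}\min\big(s\,\omega_\alpha(\theta),\,t\,\omega_\alpha(\theta-\psi)\big)\,d\theta.\tag{2.3}$$
Set $L=0$ under (A4) and $L(s,t)=\min(s,t)$ under (A5). Finally, let $c=2\bar\Omega_\alpha(\psi-\pi/2)$ under (A3), and $c=2$ otherwise.

### 2.1 Half-skew arrays

The margins of $(M_{n1},M_{n2})$ are continuous, so this vector has a unique copula $C_n$.

**Theorem 2.1.** *Let $F$ be any df with $F(0)=0$, and let $\rho_n\in[0,1]$. Then $C_n$ converges pointwise if and only if one of (A1)–(A5) holds. The limit is given by*
$$C(e^{-s},e^{-t})=\exp\big(-s-t+L(s,t/c)\big),\qquad s,t>0.\tag{2.4}$$
*Different conditions, or different values of their parameters, give different limits. Under each of (A1), (A2), (A3) and (A5),*
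$$\mathbb P\{M_{n1}\le Q(s/n),\ M_{n2}\le Q(t/(cn))\}\to C(e^{-s},e^{-t}).\tag{2.5}$$

**Corollary 2.2.** *In the setting of Theorem 2.1, fix $\lambda\in(0,\infty)$. There exist continuous strictly increasing functions $g_{n1},g_{n2}$ such that $(g_{n1}(M_{n1}),g_{n2}(M_{n2}))$ converges in distribution to $\widetilde H_\lambda$ if and only if (A1) holds with this $\lambda$.*

**Remark 2.3.** a) The limits under (A4) and (A5) are $uv$ and $\min(u\sqrt v,v)$. We call these two copulas degenerate.

b) The sufficiency of (A1), and of (A2) with $\alpha>0$, is due to [9]. For $\alpha>0$, the function (2.3) is the known tail copula of a regularly varying elliptical vector [14]; see [17] for skew-$t$ limits. The main new assertion is that the list (A1)–(A5) is exhaustive. We include short proofs of sufficiency because the converse needs them along subsequences.

c) The same five conditions are necessary and sufficient for convergence of the copula of maxima of the skew array generated by $(|X|,Z_n)$. By the symmetry $X\mapsto-X$, the function $T_n(s,t)$ in (4.9) is then replaced by $2T_n(s/2,t)$.

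### 2.2 Elliptical arrays

Put
$$L_n(s,t)=n\,\mathbb P\{X>Q(s/n),\ W_n>Q(t/n)\}.$$
At $(e^{-s},e^{-t})$, the copula of the maxima of the elliptical array equals $\exp(-s-t+L_n(s,t))+o(1)$.

**Theorem 2.4.** *Let $F$ be any df with $F(0)=0$, and let $\rho_n\in[-1,1]$. The following are equivalent.*

*(i) One of (A1), (A2), (A3) holds.*

*(ii) $L_n$ converges pointwise on $(0,\infty)^2$ to a function other than $0$ and $\min(s,t)$.*

*(iii) The sequence $\rho_n$ converges, and $L_n(s,s)/s\to\chi(s)$ for all $s>0$, where $\chi\not\equiv0$ and $\chi\not\equiv1$.*

*In that case $L_n\to L$, and $L$ determines which condition holds and the values of its parameters.*

**Remark 2.5.** a) Convergence at a single level says nothing about $F$. For every $F$, continuity in $\rho_n$ allows us to give $L_n(1,1)$ any prescribed value in $(0,1)$.

b) For the half-skew array with $\rho_n\to1$, formula (4.10) below gives
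$$\mathbb P\{\max(M_{n1},M_{n2})\le Q(s/n)\}=\exp(-3s+L_n(s,s))+o(1).$$
Hence convergence of these probabilities to any function of $s$ other than $e^{-2s}$ and $e^{-3s}$ already implies (A1) or (A2).

## 3 Examples

**Example 3.1 (Atom at the endpoint).** Let $x_F=1$ and $\mathbb P\{R=1\}=a>0$. Then $F$ is in no MDA, but it satisfies the first part of (A2) with $\alpha=0$. Since $\bar G(1-u)\sim a\sqrt{2u}/\pi$, the copulas $C_n$ have a non-degenerate limit if and only if $an\psi_n/\pi\to d\in(0,\infty)$. Then $d=\sqrt2\lambda$, and (2.2) becomes
$$L(s,t)=\min\big(s,\ t,\ (s+t-d)_+/2\big).$$

**Example 3.2 (Geometric radius).** Let $\bar F(x)=2^{-\lfloor x\rfloor}$ for $x\ge0$. None of (A1)–(A3) can hold, so no sequence $\rho_n\in[0,1]$ gives a non-degenerate limit.

This conclusion fails along subsequences. Take $n_k=\lfloor2^k\sqrt k\rfloor$ and $\psi_{n_k}=k^{-1/2}$. In the notation of Section 4, (4.1) and dominated convergence give
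$$n_kS(k+x,b/\sqrt k)\to v(x,b):=\frac1{2\pi}\int_b^\infty2^{-\lfloor x+z^2/2\rfloor}\,dz,\qquad-\infty\le b<\infty.$$
The function $v(\cdot,-\infty)$ is a continuous decreasing bijection from $\mathbb R$ onto $(0,\infty)$. For $s=v(x,-\infty)$ and $t=v(y,-\infty)$, formula (4.2) yields
$$L_{n_k}(s,t)\to v(x,\tfrac12+y-x)+v(y,\tfrac12+x-y).$$
On the diagonal this limit lies strictly between $0$ and $s$. By (4.9)–(4.11), $C_{n_k}$ has a non-degenerate limit. Thus the full sequence in our theorems cannot be replaced by a subsequence with $n_{k+1}/n_k$ bounded.

## 4 Proofs

Besides the standard properties of regularly varying functions [3, Chapter 1], we use three published results.

- **Transfer between $F$ and $G$** ([10, Theorems 4.1 and 4.4, Lemma 5.2], applied to $X^2=R^2\cos^2\Theta$). The df $F$ is in the Gumbel MDA with scaling function $w$ if and only if $G$ is, and then $uw(u)\to\infty$ as $u\uparrow x_F$. For $\alpha\ge0$, $\bar F$ is regularly varying at $\infty$ with index $-\alpha$ if and only if $\bar G$ is.
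- **The Lau–Rao theorem** [15]. Let $\sigma$ be a non-zero finite measure on $(0,\infty)$. Let $V\ge0$ be locally integrable and satisfy $V(x)=\int V(x+y)\,\sigma(dy)$ for $x\ge0$. Then $V(x)=P(x)e^{-\eta x}$ almost everywhere on $[0,\infty)$, where $\eta\in\mathbb R$ and every point of the support of $\sigma$ is a period of $P$.
- **Karamata's characterisation theorem** [3, Theorem 1.4.1]. Let $f>0$ be measurable. If $f(ap)/f(p)$ has a limit in $(0,\infty)$ as $p\downarrow0$ for all $a$ in a set of positive measure, then $f$ is regularly varying at 0.

For $x>0$ put
$$A(x)=\arccos\min(1,x/R),\qquad S(x,\beta)=\mathbb P\{X>x,\ \Theta>\beta\}.$$
Then $\bar G(x)=\mathbb EA(x)/\pi$ and $S(x,-\beta)=\bar G(x)-S(x,\beta)$. Conditioning on $R$ or on $\Theta$ gives
$$S(x,\beta)=\frac{\mathbb E(A(x)-\beta)_+}{2\pi}=\frac1{2\pi}\int_\beta^{\pi/2}\bar F\Big(\frac x{\cos\theta}\Big)d\theta,\qquad0\le\beta\le\frac\pi2.\tag{4.1}$$
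For $p\in(0,1/2)$, $\psi\in[0,\pi]$ and $W=R\cos(\Theta-\psi)$, define
$$\chi(p,\psi)=\frac1p\,\mathbb P\{X>Q(p),\ W>Q(p)\},\qquad f(p)=\bar F(Q(p)),\qquad f(0)=0.$$
The function $f$ is non-decreasing, and positive for $p>0$. The first lemma is proved in the Appendix.

**Lemma 4.1.** *a) For $0<\psi<\pi$ and $z>0$ let $\beta_\psi(z)=\arctan((z-\cos\psi)/\sin\psi)$. Then $\beta_\psi(1/z)=\psi-\beta_\psi(z)$, and*
$$\mathbb P\{X>x,\ W>y\}=S(x,\beta_\psi(y/x))+S(y,\beta_\psi(x/y)),\qquad x,y>0.\tag{4.2}$$

*b) For $0\le\beta<\pi/2$,*
$$S(x,\beta)=\frac1\pi\int_0^{\pi/2}\frac{\bar G(x\zeta(\beta,\phi))}{\zeta(\beta,\phi)}\,d\phi,\qquad\zeta(\beta,\phi)=\sqrt{1+\frac{\tan^2\beta}{\cos^2\phi}}.\tag{4.3}$$

*c) Write $\chi=\chi(p,\psi)$. Then $\chi=2S(Q(p),\psi/2)/p\le1-\psi/\pi$. The function $p(1-\chi)$ is non-decreasing in $p$, and*
$$\frac\psi{2\pi}f(p\chi)\le p(1-\chi)\le\frac\psi{2\pi}f(p).\tag{4.4}$$
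*If $\chi(p,\psi)-\chi(p,\psi')\ge\varepsilon>0$, then $\psi'>0$ and $\psi\le(1-\varepsilon)\psi'$.*

*d) Let $\psi\le\pi/2$ and $r=\bar G(Q(p)/\cos(\psi/2))/p$. Then $\chi\le r\le2\sqrt\chi$. If $K\ge1$ and $K\psi\le2$, then also $1-\chi\le1/K+4K(1-r)$.*

Formula (4.2) is the decomposition used in [9]. Formula (4.3) is an analogue, for an arbitrary radius, of Craig's formula [4]
$$\bar\Phi(z)=\frac1\pi\int_0^{\pi/2}\exp\Big(-\frac{z^2}{2\cos^2\phi}\Big)d\phi,\qquad z\ge0.$$

From now on write
$$\chi_n(s)=\chi(s/n,\psi_n)=\frac{L_n(s,s)}s,\qquad\kappa_n(s)=s-L_n(s,s),\qquad f_n(s)=\frac{n\psi_n}{2\pi}f(s/n).$$
Then (4.4) reads
$$f_n(L_n(s,s))\le\kappa_n(s)\le f_n(s).\tag{4.5}$$
The next lemma compares two different rows at the same threshold.

**Lemma 4.2.** *For $s>0$ and every integer $k\ge2$,*
$$\limsup_n\chi_n(ks)\ge\liminf_n\chi_n(s).$$
*If $\liminf_n\chi_n(ks)>\limsup_n\chi_n(s)$, then $\psi_{kn}\le(1-\varepsilon)\psi_n$ for some $\varepsilon\in(0,1)$ and all large $n$.*

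PROOF. We have $\chi_{kn}(ks)=\chi(s/n,\psi_{kn})$ and $\chi_n(s)=\chi(s/n,\psi_n)$. The second claim therefore follows from the last assertion of Lemma 4.1 c). If the first claim failed, the same assertion would give $\psi_{kn}>0$ and $\psi_{kn}\ge\psi_n/(1-\varepsilon)$ for all large $n$. Then $\psi_{k^jn}\to\infty$ as $j\to\infty$, which is impossible. $\square$

The conditional limits of $\Theta$ in the next two lemmas are of the kind studied by Berman [2, Chapter 12]. Put
$$V_{n,s}(x)=n\bar G\big(Q(s/n)e^{\psi_n^2x}\big).$$

**Lemma 4.3.** *Suppose that along a subsequence $0<\psi_n\to\psi\in[0,\pi)$ and*
$$V_{n,s}(x)\to se^{-\eta x}\qquad\text{for all }s>0,\ x\in\mathbb R,\tag{4.6}$$
*where $\eta\ge0$ and $(\psi,\eta)\ne(0,0)$. Then the following hold along this subsequence.*

*a) If $\psi=0$, then $L_n$ converges to (2.1) with $\lambda=\sqrt\eta/2$.*

*b) If $\psi>0$ and $\alpha=\eta/\psi^2$, then $nS(Q(s/n),\beta)\to s\bar\Omega_\alpha(\beta)$ uniformly in $\beta$, and $L_n$ converges to (2.3).*

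PROOF. By monotonicity, (4.6) holds locally uniformly in $x$, and
$$\psi_n^{-2}\ln\frac{Q(t/n)}{Q(s/n)}\to\frac{\ln(s/t)}\eta.\tag{4.7}$$
For $\eta=0$ the right side means $-\infty$, $0$ or $\infty$ according as $s<t$, $s=t$ or $s>t$.

a) By (4.3), dominated convergence and Craig's formula,
$$nS(Q(s/n),z\psi_n/\sqrt\eta)\to s\bar\Phi(z),\qquad z\ge0.$$
By symmetry and monotonicity this holds uniformly in $z\in\mathbb R$. From (4.7),
$$\beta_{\psi_n}\big(Q(t/n)/Q(s/n)\big)/\psi_n\to\tfrac12+\ln(s/t)/\eta.$$
Now (4.2) gives (2.1).

b) In the same way, for $0\le\beta<\pi/2$,
$$nS(Q(s/n),\beta)\to\frac s\pi\int_0^{\pi/2}\zeta(\beta,\phi)^{-1-\alpha}d\phi=s\bar\Omega_\alpha(\beta).$$
For $\alpha>0$, the equality follows by comparing (4.1) and (4.3) for the Pareto tail $\bar F(x)=x^{-\alpha}$, $x\ge1$. For $\alpha=0$ it follows by continuity. Symmetry and monotonicity again give uniform convergence.

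By (4.2) and (4.7),
$$L_n(s,t)\to s\bar\Omega_\alpha(\beta)+t\bar\Omega_\alpha(\psi-\beta),\qquad\beta=\beta_\psi\big((s/t)^{1/\alpha}\big).$$
For $\alpha=0$ this means $\beta=\psi-\pi/2$, $\psi/2$ or $\pi/2$ in the three cases above. Splitting the integral in (2.3) at $\beta$ gives the same expression. $\square$

**Lemma 4.4.** *a) Suppose that $x_F<\infty$ and that $\bar F(x_F-\cdot)$ is regularly varying at 0 with index $\alpha\ge0$. Put $u_n=1-b_n/x_F$. Then $1-Q(s/n)/x_F\sim s^\nu u_n$ and, uniformly in $z\in\mathbb R$,*
$$nS\big(Q(s/n),z\sqrt{2s^\nu u_n}\big)\to s\bar\Upsilon_\alpha(z).$$

*b) If $f$ is regularly varying at 0 with index $\vartheta\in[0,1)$, then the hypothesis of a) holds with $\alpha=\vartheta/(2-2\vartheta)$.*

PROOF. a) We may take $x_F=1$. In (4.1) put $x=1-u$ and $\theta=v\sqrt{2u}$. The integrand divided by $\bar F(1-u)$ is at most 1 and vanishes for $v>1+o(1)$. For $0\le v<1$ it tends to $(1-v^2)^\alpha$ as $u\downarrow0$. Hence
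$$\bar G(1-u)\sim\mathrm{const}\cdot\sqrt u\,\bar F(1-u),\qquad\frac{S(1-u,z\sqrt{2u})}{\bar G(1-u)}\to\bar\Upsilon_\alpha(z),$$
the latter uniformly in $z$. In particular $\bar G(1-\cdot)$ has index $1/\nu$, so its inverse $1-Q$ has index $\nu$. Both claims follow.

b) Since $\pi p=\mathbb EA(Q(p))$,
$$\pi p\ge f(p/2)\arccos\frac{Q(p)}{Q(p/2)}.$$
As $\vartheta<1$, this gives $\ln(Q(p/2)/Q(p))=O(p^\delta)$ for some $\delta>0$. Summing over $p=2^{-j}$ shows that $x_F<\infty$.

Set $Q(0)=x_F$, $\ell(p)=\ln(x_F/Q(p))$ and $U=\bar G(R)$. Then $R=Q(U)$ almost surely and $\mathbb P\{U<p\}=f(p)$. For a continuous non-decreasing function $m$ with $m(0)=0$, define
$$J[m](p)=\mathbb E\big[\arccos\big(e^{-(m(p)-m(U))}\big);\ U<p\big].$$
Thus $J[\ell](p)=\pi p$. We claim that
$$J[m_1]<J[m_2]\text{ on }(0,p_0]\quad\Longrightarrow\quad m_1\le m_2\text{ on }[0,p_0].\tag{4.8}$$
Otherwise $m_1-m_2$ attains a positive maximum over $[0,p_0]$ at some $p>0$. Then $m_1(p)-m_1(u)\ge m_2(p)-m_2(u)$ for all $u\le p$. Hence $J[m_1](p)\ge J[m_2](p)$, a contradiction.

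Now take $m(p)=\int_0^puf(u)^{-2}du$ and $\nu=2-2\vartheta>0$. By Karamata's theorem,
$$m(p)\sim\frac{p^2}{\nu f(p)^2},\qquad\frac{m(pu)}{m(p)}\to u^\nu\quad\text{uniformly on }[0,1].$$
Conditionally on $U<p$, the variable $U/p$ converges in distribution to a variable $\xi$ with df $u^\vartheta$ on $(0,1]$. Here $\xi=0$ if $\vartheta=0$. Since $\arccos e^{-x}\sim\sqrt{2x}$ as $x\downarrow0$, for every $a>0$ we obtain
$$\frac{J[am](p)}{\pi p}\to\frac{\sqrt{2a/\nu}}\pi\,\mathbb E\sqrt{1-\xi^\nu}=\sqrt{a/a_0},$$
where $a_0\in(0,\infty)$ does not depend on $a$.

If $0<a_1<a_0<a_2$, then (4.8) gives $a_1m\le\ell\le a_2m$ near 0. Therefore
$$1-Q(p)/x_F\sim\ell(p)\sim a_0m(p),$$
which is regularly varying with index $\nu$. By inversion, $\bar G(x_F-\cdot)$ has index $1/\nu$. Finally $\bar F=f\circ\bar G$ on $(0,x_F)$, so $\bar F(x_F-\cdot)$ has index $\vartheta/\nu$. $\square$

PROOF OF THEOREM 2.1: We reduce the statement to Theorem 2.4, which is proved independently below. Let $G_n$ be the df of $Z_n$, and put
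$$T_n(s,t)=n\,\mathbb P\{\bar G(X)<s/n,\ \bar G_n(Z_n)<t/n\},\qquad h_n(t)=n\bar G_n(Q(t/n)).$$
The function $T_n$ is 1-Lipschitz in each variable. With $s_n=n(1-e^{-s/n})$ and $t_n=n(1-e^{-t/n})$,
$$C_n(e^{-s},e^{-t})=\Big(1-\frac{s_n+t_n-T_n(s_n,t_n)}n\Big)^n=e^{-s-t+T_n(s,t)}+o(1).\tag{4.9}$$
So $C_n$ converges if and only if $T_n$ does.

We have $Z_n=W_n$ on $\{X>0\}$, and $Z_n$ is unchanged by $X\mapsto-X$. Since $(X,W_n)$ is exchangeable,
$$h_n(t)=2n\,\mathbb P\{X>Q(t/n),\ W_n>0\}=2nS(Q(t/n),\psi_n-\pi/2).$$
The right side equals $t\big(2-\chi(t/n,\pi-2\psi_n)\big)$. Lemma 4.1 c) therefore gives
$$t\le2t(1-\psi_n/\pi)\le h_n(t)\le2t.\tag{4.10}$$
Consequently,
$$L_n(s,t)=T_n(s,h_n(t)),\qquad T_n(s,t)\le L_n(s,t)\le T_n(s,2t).\tag{4.11}$$

By monotonicity, $L_n\to0$ if and only if $\chi_n\to0$ pointwise. Likewise, $L_n\to\min$ if and only if $\chi_n\to1$ pointwise. By Lemma 4.1 c) and d), these two statements are equivalent to (A4) and (A5), respectively.

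*Sufficiency.* By the preceding paragraph and Theorem 2.4, each of (A1)–(A5) gives $L_n\to L$. Under (A4), $T_n\to0$ by (4.11). In the other cases $h_n(t)\to ct$, by (4.10) when $\psi_n\to0$ and by Lemma 4.3 b) under (A3). Hence $T_n(s,t)\to L(s,t/c)$, which proves (2.4). The probability in (2.5) equals
$$\Big(1-\frac{s+h_n(t/c)-L_n(s,t/c)}n\Big)^n,$$
so (2.5) follows too.

*Necessity.* Suppose that $T_n\to T$. If $T\equiv0$, then $L_n\to0$ and (A4) holds. Assume $T\not\equiv0$. We shall prove that
$$h_n(t)\to2T(t,\infty),\qquad t>0.\tag{4.12}$$

Choose $s$ with $T(s,s)>0$. Lemma 4.2 and (4.11) give $T(ks,2ks)\ge kT(s,s)$ for all integers $k\ge2$. Thus
$$\liminf_nL_n(v,v)\ge T(v,v)\to\infty\qquad(v\to\infty).$$
Fix $t$. There is then a $v$ with $L_n(v,v)\ge t$ for all large $n$. By (4.5), the sequence $f_n(t)$ is bounded. By the inequality $\chi\le r$ of Lemma 4.1 d),
$$Q(v/n)\le\cos(\psi_n/2)\,Q(t/n)\le e^{-\psi_n^2/8}Q(t/n).$$
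Iterating, for each $K\ge2$ we find a $v$ such that $x=Q(t/n)$ and $y=Q(v/n)$ satisfy $y\le e^{-K\psi_n^2}x$ for all large $n$. Put
$$\Delta_n=h_n(t)/2-L_n(t,v)=n\,\mathbb P\{X>x,\ 0<W_n\le y\}.$$
On this event $R>x$, $|\Theta|<\pi/2$, and
$$0<\cos\psi_n+\sin\psi_n\tan\Theta<e^{-K\psi_n^2}.\tag{4.13}$$
It suffices to prove (4.12) along subsequences on which $\psi_n\to\psi\in[0,\pi/2]$.

Suppose $\psi>0$. Then (4.13) confines $\Theta$ to an interval of length at most $e^{-K\psi_n^2}/\sin\psi_n$. Also $n\bar F(x)=2\pi f_n(t)/\psi_n$ is bounded. So $\limsup\Delta_n\le\mathrm{const}\cdot e^{-K\psi^2}$, with a constant independent of $K$.

Suppose $\psi=0$. Indices with $\psi_n=0$ have $\Delta_n=0$. For the other large $n$, (4.13) gives $\Theta<-K\psi_n/2$, and hence $A(x)>K\psi_n/2$. Given $R$, the event also requires $-A(x)<\Theta\le\psi_n-A(y)$. This interval has length at most $\psi_n$, because $A(y)\ge A(x)$. By Markov's inequality,
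$$\Delta_n\le\frac{n\psi_n}{2\pi}\,\mathbb P\{A(x)>K\psi_n/2\}\le\frac tK.$$

In both cases $\limsup\Delta_n\to0$ as $K\to\infty$. Since $L_n(t,v)\le T_n(t,2v)$, we get $\limsup h_n(t)\le2T(t,\infty)$. Conversely, $h_n(t)\ge2T_n(t,v)$ for every $v$. This proves (4.12).

By (4.11) and (4.12),
$$L_n(s,t)\to T\big(s,2T(t,\infty)\big)\ge T(s,t).$$
If this limit is $\min(s,t)$, then (A5) holds. Otherwise Theorem 2.4 gives one of (A1)–(A3). The last display also shows that $C$ determines $L$, and hence the condition and its parameters. $\square$

PROOF OF COROLLARY 2.2: By (1.1), the copula of $\widetilde H_\lambda$ is (2.4) with $L$ from (2.1) and $c=2$. Strictly increasing transformations preserve copulas, and weak convergence to a df with continuous margins implies convergence of the copulas. So necessity follows from Theorem 2.1. Under (A1), we have $Q(e^{-x}/n)=b_n+(x+o(1))/w(b_n)$. Hence (2.5) gives the required convergence with the affine normalisation of [9]. $\square$

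PROOF OF THEOREM 2.4: *Step 1: (i) implies (ii) and (iii).* Under (A1), the transfer theorem gives $\psi_n\to0$ and $V_{n,1}(x)\to e^{-4\lambda^2x}$ locally uniformly. Inverting this relation to locate $Q(s/n)$ yields (4.6) with $\eta=4\lambda^2$. Under (A3), regular variation of $\bar G$ gives (4.6) with $\eta=\alpha\psi^2$. In both cases $L_n\to L$ by Lemma 4.3.

Under (A2), $\psi_n\sim2\lambda\sqrt{u_n}$. By Lemma 4.4 a),
$$\frac{\beta_{\psi_n}(Q(t/n)/Q(s/n))}{\sqrt{u_n}}\to\frac{2\lambda^2+s^\nu-t^\nu}{2\lambda},$$
and the same lemma together with (4.2) gives $L_n\to L$.

In the three cases, $\chi(s)=L(s,s)/s$ equals
$$2\bar\Phi(\lambda),\qquad2\bar\Upsilon_\alpha\big(\lambda/\sqrt{2s^\nu}\big),\qquad2\bar\Omega_\alpha(\psi/2),\tag{4.14}$$
respectively. None of these functions is identically 0 or 1, so (ii) and (iii) hold.

*Step 2: $L$ determines the condition and its parameters.* The function in (4.14) is non-constant only under (A2). There $1-\chi(s)$ has exact order $s^{-\nu/2}$ as $s\to\infty$, which determines $\alpha$. Then (4.14) determines $\lambda$.

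Under (A1), $L(1,\infty)=1$, and $\chi$ determines $\lambda$. Under (A3), $L(1,\infty)=\bar\Omega_\alpha(\psi-\pi/2)<1$, and
$$L(1,\infty)-L(1,t)=\int_{\psi-\pi/2}^{\pi/2}\big(\omega_\alpha(\theta)-t\,\omega_\alpha(\theta-\psi)\big)_+d\theta.$$
If $\alpha=0$, this vanishes for $t\ge1$. If $\alpha>0$, expansion at the lower endpoint shows that it has exact order $t^{-1/\alpha}$ as $t\to\infty$. This determines $\alpha$, and then (4.14) determines $\psi$.

It remains to derive (i) from (ii) or (iii). Under either assumption, $\chi_n\to\chi$ pointwise with $\chi\not\equiv0$ and $\chi\not\equiv1$. In particular $\psi_n>0$ for large $n$.

*Step 3: if $\chi$ is constant, then (A1) or (A3) holds.* Here $\chi\in(0,1)$. Take a subsequence on which $\psi_n\to\psi$. By Lemma 4.1 c), $\psi<\pi$. Fix $s>0$, write $V_n=V_{n,s}$, and set $L_n(0,0)=0$. By (4.3),
$$L_n(V_n(x),V_n(x))=\frac2\pi\int_0^{\pi/2}e^{-\psi_n^2\tau_n(\phi)}V_n(x+\tau_n(\phi))\,d\phi,\tag{4.15}$$
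where $\tau_n(\phi)=\psi_n^{-2}\ln\zeta(\psi_n/2,\phi)\ge1/8$.

The right side of (4.15) is at most $V_n(x+1/8)$. The function $L_n(v,v)$ is non-decreasing in $v$ and tends to $\chi v$, locally uniformly on $[0,\infty)$. So boundedness of the sequence $V_n(x+1/8)$ implies boundedness of $V_n(x)$. Since $V_n(0)=s$, the sequence $V_n(x)$ is bounded for every $x$.

By Helly's theorem, every further subsequence has a subsequence on which $V_n$ converges pointwise to a finite non-increasing function $V$ with $V(0)=s$. Moreover $\tau_n\to\tau$, where
$$\tau(\phi)=\psi^{-2}\ln\zeta(\psi/2,\phi)\quad\text{if }\psi>0,\qquad\tau(\phi)=\frac1{8\cos^2\phi}\quad\text{if }\psi=0.$$
The function $\tau$ is continuous and increases strictly to $\infty$. Thus, for fixed $x$, the point $x+\tau(\phi)$ is a continuity point of $V$ for all but countably many $\phi$. Dominated convergence in (4.15) gives
$$V(x)=\int V(x+y)\,\sigma(dy),\qquad x\in\mathbb R,$$
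where $\sigma$ is the image under $\tau$ of the measure $2(\pi\chi)^{-1}e^{-\psi^2\tau(\phi)}d\phi$.

The support of $\sigma$ is a half-line, so the periodic factor in the Lau–Rao theorem is constant. Applying that theorem to all translates of $V$, and using monotonicity, we get $V(x)=se^{-\eta x}$ for all $x$, with $\eta\ge0$. The equation $\int e^{-\eta y}\sigma(dy)=1$ determines $\eta$ from $\psi$ and $\chi$ alone. If $\psi=0$, then $\sigma$ has mass $1/\chi>1$, so $\eta>0$. Therefore the hypotheses of Lemma 4.3 hold along every subsequence on which $\psi_n$ converges.

Under (iii), $\psi_n$ converges by assumption. Under (ii), Lemma 4.3 and Step 2 show that all limit points of $\psi_n$ coincide. In either case $\psi_n\to\psi$, and (4.6) holds along the full sequence.

Suppose $\psi=0$, and put $a_n=b_n\psi_n^2/\eta$. Then $n\bar G(b_n+a_nx)\to e^{-x}$. So $G$, and hence $F$, is in the Gumbel MDA with some scaling function $w$, and $a_nw(b_n)\to1$ by convergence of types. Thus $(1-\rho_n)b_nw(b_n)\to\eta/2$, which is (A1).

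Suppose $\psi>0$, and put $\alpha=\eta/\psi^2$. Then $n\bar G(b_nz)\to z^{-\alpha}$ for all $z>0$. Taking $z=2$ shows that $x_F=\infty$. For $b_n\le x<b_{n+1}$,
$$n\bar G(b_{n+1}z)\le\frac{\bar G(xz)}{\bar G(x)}\le(n+1)\bar G(b_nz).$$
Hence $\bar G$, and so $\bar F$, is regularly varying with index $-\alpha$. This is (A3).

*Step 4: if $\chi$ is not constant, then (A2) holds.* Both $s\chi(s)$ and $\kappa(s):=s-s\chi(s)$ are non-decreasing, so $\chi$ is continuous. By Lemma 4.2, $\chi(ks)\ge\chi(s)$ for all $s>0$ and all integers $k\ge1$. If equality always held, $\chi$ would be constant on the positive rationals, and hence constant. So $\chi(ks_0)>\chi(s_0)$ for some $k\ge2$ and $s_0>0$. By Lemma 4.2 again,
$$\psi_{kn}\le(1-\varepsilon)\psi_n,\qquad n\ge n_0.\tag{4.16}$$
Since $\chi(s_0)<1$, we also have $\kappa(s)\ge\kappa(s_0)>0$ for $s\ge s_0$.

We first show that $\chi(s)\to1$ as $s\to\infty$. For all integers $j\ge1$ we have $\chi(jks_0)\ge\chi(ks_0)>0$, so $s\chi(s)\to\infty$. The left inequality in (4.5) then gives $B:=\limsup_nf_n(k)<\infty$. For $s\in[1,k]$, the right inequality in (4.5), applied in row $k^jn$, gives
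$$1-\chi_{k^jn}(k^js)\le\frac{\psi_{k^jn}}{\psi_n}\,\frac{f_n(s)}s.$$
Letting $n\to\infty$ and using (4.16), we get $1-\chi(k^js)\le B(1-\varepsilon)^j$ for all $s\in[1,k]$. Hence $\chi(s)\to1$.

Next we show that $f$ is regularly varying at 0. For $a\ge1$, let $f^*(a)$ and $f_*(a)$ be the upper and lower limits of $f(ap)/f(p)$ as $p\downarrow0$. Fix $q>1$, and choose $s\ge s_0$ such that $\chi>1/q$ on $[s,\infty)$. By (4.5), for large $n$,
$$\frac{f(qas/n)}{f(s/n)}\le\frac{\kappa_n(q^2as)}{\kappa_n(s)}\le\frac{f(q^2as/n)}{f(s/(qn))}.$$
Use the left inequality for $s/n\le p<s/(n-1)$, and the right one for $s/(q(n+1))<p\le s/(qn)$. Monotonicity of $f$ gives
$$f^*(a)\le\frac{\kappa(q^2as)}{\kappa(s)}\le f_*(q^4a).$$
So $f^*$ is finite, and letting $q\downarrow1$ yields $f^*(a)\le f_*(a+)$. Since $f_*$ is non-decreasing, $f^*(a)=f_*(a)\in[1,\infty)$ for all but countably many $a\ge1$. By the characterisation theorem, $f$ is regularly varying at 0 with some index $\vartheta\ge0$.

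Along $n=k^jn_0$, (4.16) gives $\psi_n=O(n^{-\delta})$ for some $\delta>0$. By (4.5), for large $n$ of this form,
$$f(s_0/n)\ge\frac{2\pi\kappa_n(s_0)}{n\psi_n}\ge\mathrm{const}\cdot n^{-1+\delta}$$
with a positive constant. Hence $\vartheta<1$. By Lemma 4.4 b), $x_F<\infty$ and $\bar F(x_F-\cdot)$ is regularly varying at 0 with some index $\alpha\ge0$.

Finally, let $\lambda\in[0,\infty]$ be a limit point of $\psi_n/(2\sqrt{u_n})$. By Lemma 4.4 a),
$$\chi(s)=2\bar\Upsilon_\alpha\big(\lambda/\sqrt{2s^\nu}\big),\qquad s>0.$$
Since $\chi$ is not constant, $0<\lambda<\infty$, and this identity determines $\lambda$. So $\psi_n/(2\sqrt{u_n})\to\lambda$, that is, $(1-\rho_n)/u_n\to2\lambda^2$. This is (A2). $\square$

## Appendix

PROOF OF LEMMA 4.1: a) The map $\Theta\mapsto\psi-\Theta$ (modulo $2\pi$) exchanges $X$ and $W$ and preserves the law of $\Theta$. Up to a null set, $\{X>x,W>y\}$ is the disjoint union of
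$$\{X>x,\ W/X>y/x\}\quad\text{and}\quad\{W>y,\ X/W>x/y\}.$$
On $\{X>0\}$ we have $W/X=\cos\psi+\sin\psi\tan\Theta$, which gives (4.2). The number $\beta_\psi(z)$ is the unique root in $(\psi-\pi/2,\pi/2)$ of $\cos(\theta-\psi)/\cos\theta=z$. Hence $\beta_\psi(1/z)=\psi-\beta_\psi(z)$.

b) Write $\zeta=\zeta(\beta,\phi)$. The substitution $u=\zeta\cos\theta$ shows that
$$\frac{A(x\zeta)}\zeta=\int_0^{A(x)}\frac{\sin\theta}{\sqrt{1-\zeta^2\cos^2\theta}}\,\mathbf 1\{\zeta\cos\theta<1\}\,d\theta.$$
With $d=\tan\beta/\tan\theta$, the integrand equals
$$\frac{\cos\phi}{\sqrt{\cos^2\phi-d^2}}\,\mathbf 1\{\cos\phi>d\}.$$
Its integral over $\phi\in(0,\pi/2)$ is $\pi/2$ if $\theta>\beta$, and 0 otherwise. By Tonelli's theorem,
$$\int_0^{\pi/2}\frac{A(x\zeta)}\zeta\,d\phi=\frac\pi2(A(x)-\beta)_+.$$
Taking expectations and using (4.1) gives (4.3).

c) Put $x=Q(p)$, $A=A(x)$ and $b=\psi/2$. By a) and (4.1), or directly when $\psi\in\{0,\pi\}$,
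$$\chi=\frac{2S(x,b)}p=\frac{\mathbb E(A-b)_+}{\mathbb EA},\qquad p(1-\chi)=\frac1\pi\int_0^b\bar F\Big(\frac x{\cos\theta}\Big)d\theta.$$
The first formula shows that $\chi(p,\cdot)$ is convex and non-increasing, with values 1 at $0$ and 0 at $\pi$. So $\chi\le1-\psi/\pi$. If $\chi(p,\psi)-\chi(p,\psi')\ge\varepsilon$, then $\psi<\psi'$, and convexity gives
$$\chi(p,\psi)\le1-\psi/\psi'+\chi(p,\psi').$$
Therefore $\psi\le(1-\varepsilon)\psi'$.

The second formula gives the monotonicity in $p$ and the upper bound in (4.4). The lower bound is trivial if $\chi=0$. For $\psi<\pi$, the identity $(X+W)/2=R\cos b\cos(\Theta-b)$ gives
$$p\chi\le\bar G(x/\cos b).\tag{A.1}$$
If $\chi>0$, it follows that $x/\cos b\le Q(p\chi)$. Then $\bar F(x/\cos\theta)\ge f(p\chi)$ for $0\le\theta\le b$, which proves the lower bound.

d) The inequality $\chi\le r$ is (A.1). Put $A'=A(x/\cos b)\le A$, so that $r=\mathbb EA'/\mathbb EA$. If $A\le b$, then $A'=0$. If $A>b$, then $\cos A=\cos A'\cos b$, and since $b\le\pi/4$,
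$$\frac{4A'^2}{\pi^2}\le1-\cos A'=\frac{\cos b-\cos A}{\cos b}\le\sqrt2\,A(A-b).$$
Thus $A'^2\le4A(A-b)_+$ in both cases. The Cauchy–Schwarz inequality gives $r\le2\sqrt\chi$.

Since $1-\chi=\mathbb E\min(A,b)/\mathbb EA$, the last claim follows from
$$\min(A,b)\le A/K+4K(A-A').$$
This is clear if $A\le b$ or $A\ge Kb$. If $b<A<Kb\le1$, then
$$\frac{b^2}2\le-\ln\cos b=\ln\cos A'-\ln\cos A\le(A-A')\tan A\le2Kb\,(A-A'),$$
so $b\le4K(A-A')$. $\square$
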